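# A short proof that GMRES does not break down before solving a nonsingular system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the result of Saad and Schultz that GMRES, applied in exact arithmetic to a nonsingular real system, breaks down precisely when it has found the solution. This happens at the step equal to the degree of the minimal polynomial of the initial residual. The proof splits one Krylov subspace in two ways and compares dimensions, which gives all the equivalences at once. It condenses a point of view due to Brown and Walker. We also prove the Saad–Schultz bound for a spectrum lying in a disc in the open right half plane apart from $\nu$ nonzero eigenvalues, for $m\ge\nu$ steps. For that bound we only remove one step from the original argument.

## 1. Introduction

The GMRES method of Saad and Schultz [9] solves a linear system $Ax=f$ by minimizing the residual norm over $x_0+K_j$, where

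$$K_j=\mathrm{span}\{r_0,Ar_0,\dots,A^{j-1}r_0\},\qquad r_0=f-Ax_0 .$$

The main theoretical result announced in the introduction of [9] is that, for nonsingular $A$, the method cannot break down before it has converged. The symmetric part of $A$ need not be definite. The precise statement is Proposition 2 of that paper, and it is the result whose proof we simplify.

The original proof, like the textbook proof in [8], goes through the plane rotations used in the implementation. A second familiar route uses the nonzero constant term of a minimal polynomial; see Ipsen and Meyer [5]. The closest earlier work is that of Brown and Walker [2], who classify the steps of GMRES by the dimensions of $K_{j+1}$ and $AK_j$; see also [6]. The treatment of the residual through projections onto nested subspaces is developed by Eiermann and Ernst [3].

In the present paper we observe that the unnormalized Arnoldi vector $\hat v_{j+1}$ and the residual $r_j$ play the same role. The first spans the orthogonal complement of $K_j$ in $K_{j+1}$, and the second spans that of $AK_j$. When $A$ is nonsingular, $K_j$ and $AK_j$ have the same dimension, so neither vector can vanish without the other.

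As an illustration, take the example of [9],

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad f=\begin{bmatrix}1\\1\end{bmatrix},\qquad x_0=0 .$$

Here $K_1$ and $AK_1$ are the two diagonals of the plane $K_2$. Each leaves one direction over, so $\hat v_2$ and $r_1$ are both nonzero. At the next step $K_2$ and $AK_2$ both fill the plane, and $\hat v_3=r_2=0$.

The only statement labelled a theorem in [9] is a convergence bound, Theorem 5, and we prove it as well. Its original proof already amounts to evaluating one polynomial. We dispense with the maximum principle used there, but we have not found an essentially simpler argument for that bound.

In Section 2 we recall Arnoldi's method. Section 3 contains the proof of the breakdown result and compares it with earlier proofs. Section 4 treats the convergence bound. No result from the references is assumed, and statements 2 to 6 carry the same numbers as in [9].

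## 2. Arnoldi's method

Throughout, $A$ is a real $N\times N$ matrix, $r_0\neq0$, norms are Euclidean, and arithmetic is exact. Except in one remark in Section 3.4, $A$ is nonsingular. We put $K_0=\{0\}$ and write $\oplus$ for an orthogonal sum. By the definition of the Krylov subspaces,

$$K_{j+1}=\mathrm{span}\{r_0\}+AK_j,\qquad j\ge 0. \tag{1}$$

**Algorithm 1: Arnoldi [1]**

1. *Start:* Set $\beta=\|r_0\|$ and $v_1=r_0/\beta$.
2. *Iterate:* For $j=1,2,\dots$ compute
$$h_{i,j}=(Av_j,v_i)\quad(i\le j),\qquad \hat v_{j+1}=Av_j-\sum_{i=1}^j h_{i,j}v_i,$$
$$h_{j+1,j}=\|\hat v_{j+1}\|,\qquad v_{j+1}=\hat v_{j+1}/h_{j+1,j}.$$

Step $j$ is *reached* if $h_{i+1,i}\ne0$ for all $i<j$. We need only the standard property of this process.

> **Proposition 1:** *If step $j$ is reached, then $v_1,\dots,v_j$ is an orthonormal basis of $K_j$, and $K_{j+1}=K_j\oplus\mathrm{span}\{\hat v_{j+1}\}$.*

**Proof:** Suppose that $v_1,\dots,v_i$ is an orthonormal basis of $K_i$ for each $i\le j$, as is true for $j=1$. Then $K_j=K_{j-1}+\mathrm{span}\{v_j\}$, so (1) gives $K_{j+1}=K_j+\mathrm{span}\{Av_j\}$. Since $\hat v_{j+1}$ is $Av_j$ minus its orthogonal projection onto $K_j$, the splitting follows. If $\hat v_{j+1}\ne0$, normalizing it continues the induction. □

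## 3. The GMRES algorithm

### 3.1. The algorithm

Let $V_j=[v_1,\dots,v_j]$.

**Algorithm 2: GMRES**

1. *Start:* Choose $x_0$ and compute $r_0=f-Ax_0$.
2. *Iterate:* For $j=1,2,\dots$ perform step $j$ of Algorithm 1.
3. *Form the approximate solution:* $x_j=x_0+V_jy_j$, where $y_j$ minimizes $\|r_0-AV_jy\|$.

The columns of $AV_j$ are a basis of $AK_j$, so $y_j$ is unique. The residual $r_j=f-Ax_j$ is therefore $r_0$ minus its orthogonal projection onto $AK_j$. Note that $x_j$ does not require $v_{j+1}$ and is defined at every step that is reached.

The restarted method GMRES($m$) replaces $x_0$ by $x_m$ after each cycle of $m$ steps, and stops if the residual is zero. By a *breakdown* we mean a division by zero.

### 3.2. Practical implementation

In [9], $y_j$ is computed by plane rotations. We check that they never divide by zero. This subsection has no other use in the paper.

Let $\bar H_j$ be the $(j+1)\times j$ Hessenberg matrix of the $h_{i,k}$, and set $v_{j+1}=0$ if $h_{j+1,j}=0$. Then $AV_j=V_{j+1}\bar H_j$. Hence $\bar H_j$ has rank $j$, and $y_j$ minimizes $\|\beta e_1-\bar H_jy\|$.

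After $j-1$ rotations have triangularized the first $j-1$ columns, the last two rows have the form $(0,\dots,0,a)$ and $(0,\dots,0,h)$. They cannot both vanish, because the rank is $j$. The next rotation divides by $(a^2+h^2)^{1/2}>0$ and makes this number the $j$th pivot of the back substitution. Thus the only divisor in GMRES that can vanish is $h_{j+1,j}$.

### 3.3. Theoretical aspects: breakdown and termination

Suppose that step $j$ is reached. By (1), replacing $r_0$ with its component $r_j$ orthogonal to $AK_j$ gives a second splitting of $K_{j+1}$, alongside that of Proposition 1:

$$\boxed{\;K_j\oplus\mathrm{span}\{\hat v_{j+1}\}\;=\;K_{j+1}\;=\;AK_j\oplus\mathrm{span}\{r_j\}.\;} \tag{2}$$

Both $K_j$ and $AK_j$ have dimension $j$. Therefore

$$\hat v_{j+1}=0\iff\dim K_{j+1}=j\iff r_j=0 .$$

The middle condition says that $A^jr_0$ depends linearly on the independent vectors $r_0,\dots,A^{j-1}r_0$. In other words, the minimal polynomial of $r_0$ (the monic $p$ of least degree with $p(A)r_0=0$) has degree $j$. We have proved:

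> **Proposition 2:** *Let $A$ be nonsingular and suppose that step $j$ is reached. Then $x_j$ solves $Ax=f$ if and only if any one, and hence all, of the following hold:*
>
> *(1) GMRES breaks down at step $j$;*
>
> *(2) $\hat v_{j+1}=0$;*
>
> *(3) $h_{j+1,j}=0$;*
>
> *(4) the minimal polynomial of $r_0$ has degree $j$.*

There cannot be $N+1$ orthonormal vectors $v_i$, and each cycle of GMRES($m$) is a run of GMRES. This gives the following corollary.

> **Corollary 3:** *For nonsingular $A$, GMRES finds the exact solution in at most $N$ steps. The restarted method GMRES($m$) can break down only at the exact solution.*

### 3.4. Comparison with other proofs

The proof in [9] uses a separate argument for each implication:

- That breakdown implies exactness is deduced from the invariance of $K_j$ and the spectrum of the square Hessenberg matrix $H_j$.
- The converse uses the formula for the residual norm in terms of the rotations (Proposition 1 there).
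- Two further arguments with polynomials connect these conditions with condition (4).

Identity (2) replaces all four arguments. The route through the minimal polynomial also avoids rotations, but it must show that the constant term is nonzero, construct the solution from the polynomial, and then exclude earlier termination. None of these steps occurs above.

The idea of comparing dimensions is that of Brown and Walker [2]. The gain over their classification is smaller: writing both orthogonal complements explicitly turns the separate cases into one identity. Its ingredients are standard, and it may well be known as folklore. We claim a shorter proof, not a new principle.

The same count gives two known extensions. Let $A$ be possibly singular, replace $Av_i$ in Algorithm 1 by $Az_i$ for arbitrary vectors $z_i$, and minimize over $x_0+\mathrm{range}(Z_j)$, where $Z_j=[z_1,\dots,z_j]$. At a step that is reached, $v_1,\dots,v_j,\hat v_{j+1}$ result from Gram–Schmidt applied to $r_0,Az_1,\dots,Az_j$, a viewpoint used by Walker [10]. Splitting the span of these vectors as in (2) gives

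$$j+\dim\mathrm{span}\{\hat v_{j+1}\}=\mathrm{rank}(AZ_j)+\dim\mathrm{span}\{r_j\}.$$

If $\hat v_{j+1}\neq0$, this forces $\mathrm{rank}(AZ_j)=j$ and $r_j\ne0$. If $\hat v_{j+1}=0$, then $AZ_j=V_jH_j$, where $H_j$ consists of the first $j$ rows of $\bar H_j$. In that case $r_j=0$ exactly when $H_j$ is nonsingular. These are the breakdown criteria for singular systems [2] and for flexible GMRES [7].

## 4. Convergence of the restarted method

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$. Let $\mathbf P_m$ be the real polynomials of degree at most $m$, and put

$$\epsilon^{(m)}=\min_{p\in\mathbf P_m,\ p(0)=1}\ \max_{j}|p(\lambda_j)| .$$

Upper bounds for this number also hold if complex polynomials are allowed. If GMRES terminates before step $m$, we set $r_m=0$.

For every admissible $p$, the vector $p(A)r_0$ lies in $r_0+AK_m$, so $\|r_m\|\le\|p(A)r_0\|$. If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, then $p(A)=Xp(\Lambda)X^{-1}$. This proves an estimate that goes back to Elman [4].

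> **Proposition 4:** *If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, then $\|r_m\|\le\kappa(X)\,\epsilon^{(m)}\|r_0\|$, where $\kappa(X)=\|X\|\,\|X^{-1}\|$.*

The next theorem, and the polynomial in its proof, are those of Saad and Schultz. Empty products and zeroth powers are read as 1.

> **Theorem 5:** *Let $A$ be nonsingular. Suppose that $\lambda_1,\dots,\lambda_\nu$ have nonpositive real parts, where $0\le\nu<N$, and that $|\lambda_j-C|\le R$ for $j>\nu$, where $0\le R<C$. Then for $m\ge\nu$,*
>
> $$\epsilon^{(m)}\le\Big(\frac RC\Big)^{m-\nu}\max_{j>\nu}\prod_{i=1}^{\nu}\frac{|\lambda_i-\lambda_j|}{|\lambda_i|}\le\Big(\frac Dd\Big)^{\nu}\Big(\frac RC\Big)^{m-\nu}, \tag{3}$$
>
> *where $D=\max_{i\le\nu<j}|\lambda_i-\lambda_j|$ and $d=\min_{i\le\nu}|\lambda_i|$.*

**Proof:** Take

$$p(z)=\Big(\frac{C-z}{C}\Big)^{m-\nu}\prod_{i=1}^\nu\frac{\lambda_i-z}{\lambda_i}.$$

This polynomial is real, since the set $\lambda_1,\dots,\lambda_\nu$ is closed under conjugation, multiplicities included. It has degree $m$, equals 1 at the origin, and vanishes at $\lambda_1,\dots,\lambda_\nu$. At $z=\lambda_j$ with $j>\nu$, we have $|C-z|/C\le R/C$ and $|\lambda_i-z|/|\lambda_i|\le D/d$. Both inequalities follow. □

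> **Corollary 6:** *Let $A=X\Lambda X^{-1}$, with $\Lambda$ diagonal, have a spectrum as in Theorem 5, with $R>0$. Then GMRES($m$) converges from every $x_0$ provided that*
>
> $$m\log\frac CR>\log\kappa(X)+\nu\log\frac{DC}{dR}. \tag{4}$$

**Proof:** We first check that $m\ge\nu$, for which we may assume $\nu\ge1$. Replacing $\lambda_N$ by its conjugate if necessary, we have $\mathrm{Im}\,\lambda_1\cdot\mathrm{Im}\,\lambda_N\le0$. Then $\mathrm{Re}(\lambda_1\bar\lambda_N)\le0$, so $D\ge|\lambda_1-\lambda_N|\ge|\lambda_1|\ge d$. Since $\kappa(X)\ge1$, condition (4) forces $m>\nu$.

By Proposition 4 and Theorem 5, each cycle multiplies the residual norm by at most $\kappa(X)(D/d)^\nu(R/C)^{m-\nu}$. Condition (4) says that this number is less than 1. □

We end with two comments on the hypotheses of Theorem 5. First, nonsingularity and $\nu<N$ are needed for the terms of (3) to be defined. Second, the condition $m\ge\nu$, which is implicit in [9], cannot be dropped. Take the eigenvalues $\pm\mathrm i$ and $\delta\pm\mathrm i$ with $\delta>0$, and let $C=\delta+\delta^{-1}$ and $R=(1+\delta^{-2})^{1/2}$. Then $\nu=2$, and $\epsilon^{(1)}=1$ because $p(\mathrm i)+p(-\mathrm i)=2$ for every admissible $p$ of degree at most 1. For $m=1$, however, the middle term of (3) equals $\delta\sqrt{(1+\delta^2)(4+\delta^2)}$, which tends to zero with $\delta$.

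## References

[1] W.E. Arnoldi. The principle of minimized iterations in the solution of the matrix eigenvalue problem. *Quart. Appl. Math.* 9:17–29, 1951.

[2] P.N. Brown and H.F. Walker. GMRES on (nearly) singular systems. *SIAM J. Matrix Anal. Appl.* 18:37–51, 1997.

[3] M. Eiermann and O.G. Ernst. Geometric aspects of the theory of Krylov subspace methods. *Acta Numerica* 10:251–312, 2001.

[4] H.C. Elman. *Iterative Methods for Large Sparse Nonsymmetric Systems of Linear Equations.* Ph.D. Thesis, Yale University, 1982.

[5] I.C.F. Ipsen and C.D. Meyer. The idea behind Krylov methods. *Amer. Math. Monthly* 105:889–899, 1998.

[6] K. Morikuni and M. Rozložník. On GMRES for singular EP and GP systems. arXiv:1705.03153, 2017.

[7] Y. Saad. A flexible inner-outer preconditioned GMRES algorithm. *SIAM J. Sci. Comput.* 14:461–469, 1993.

[8] Y. Saad. *Iterative Methods for Sparse Linear Systems*, second edition. SIAM, Philadelphia, 2003.

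[9] Y. Saad and M.H. Schultz. *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems.* Research Report YALEU/DCS/RR-254, Yale University, 1985. Published in *SIAM J. Sci. Stat. Comput.* 7:856–869, 1986.

[10] H.F. Walker. Implementation of the GMRES method using Householder transformations. *SIAM J. Sci. Stat. Comput.* 9:152–163, 1988.
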